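# When More Licensed Spectrum Lowers Welfare in HetNets: the Impact of Tiers and Competitors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regulators can release spectrum under power limits that confine it to small-cells. Such a band is known to be worth less, in some cases, than an unrestricted one. We ask whether it can be worth less than nothing: can licensing it to competing service providers (SPs) lower social welfare? We assume $\alpha$-fair users with $0<\alpha<1$, sunk infrastructure and market-clearing prices. With macro-cells, a denser tier of small-cells and at least two SPs, welfare can fall if and only if $\alpha>0.8375\ldots$. We then allow any number of tiers, each serving its own users. With $N\ge2$ SPs, added spectrum is harmless in every such network if and only if $\alpha+1/\alpha\ge N+1$. When this fails, there is a network, with SP-specific densities, in which a small new band lowers welfare however it is divided. For two SPs we find the exact threshold for every number of tiers. We also determine the largest market share that rules out the loss for all numbers of tiers and SPs.

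## I. Introduction

Heterogeneous networks (HetNets) combine cells of different sizes, and a license need not be valid in all of them. Motivated by the 3.5 GHz band, Chen, Berry, Honig and Subramanian [1], [2] studied SPs that divide bandwidth between macro- and small-cells when part of it is reserved for small-cells. They compared a restricted band with the same band free of restrictions, and bounded the welfare lost.

When the restriction protects an incumbent, however, the unrestricted band is not available. The regulator can license the restricted spectrum or leave it unassigned. Licensing seems the obvious choice, since the spectrum is exclusive, causes no interference and is fully used. But it also changes how the recipient's rivals use the spectrum they already hold. We determine when this response can outweigh the new capacity.

### A. Contributions

Our results are for $\alpha$-fair utilities, fixed deployment densities and market-clearing prices.

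1. *The two-tier threshold:* In the model of [1], extended to any $N\ge2$ SPs and any small-cell densities above the macro-cell density, added spectrum can lower welfare exactly when $\alpha$ exceeds the largest root of $4\alpha^3-4\alpha+1$.

2. *The effect of tiers and competitors:* With arbitrarily many tiers serving separate populations, welfare is guaranteed not to fall exactly when $\alpha+1/\alpha\ge N+1$. The safe range therefore shrinks to nothing as $N$ grows. For two SPs, the thresholds with two, three and four tiers are $0.8375\ldots$, $2-\sqrt2$ and $1/2$, and they decrease to $(3-\sqrt5)/2$.

3. *Safeguards:* Added spectrum is harmless as long as no SP supplies more than a fraction $1/(1+\alpha)$ of any tier. No larger fraction works for all numbers of tiers and SPs.

### B. Related Work

With common densities and no restrictions, the two-tier equilibrium is efficient [3]. Welfare losses from adding *unlicensed or shared* spectrum are shown in [4]–[7]. The closest of these is [4], where a monopolist answers a small unlicensed band by moving bandwidth into small-cells. The same response drives our two-tier example, although here all spectrum is exclusive and priced.

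That response is strategic complementarity in the sense of Bulow, Geanakoplos and Klemperer [8], who showed how a shock in one market spreads to another. Harks and von Falkenhausen [9] bound the losses caused by price shocks under affine demand. Adverse effects of new market links and of cheaper transport appear in [10] and [11]. That a resource can have a negative shadow price in a distorted economy is known from trade theory [12], and [13] shows that helping a minor Cournot firm can lower welfare. To our knowledge, exact conditions for welfare to be monotone in capacity across networks of markets, as obtained here, are new.

Section II gives the model. Sections III and IV treat two tiers and many tiers, Section V considers safeguards, and Section VI concludes. Proofs are in the appendices.

## II. System Model

### A. SPs

There are $N$ SPs and $M\ge2$ tiers, ordered from macro-cells ($m=1$) to the smallest cells ($m=M$). A unit of bandwidth in tier $m$ gives SP $i$ a rate $\lambda_{im}$, which we call its density. We assume $1=\lambda_{i1}<\dots<\lambda_{iM}$. The densities are *common* if they do not depend on $i$.

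### B. Spectrum Restrictions

Spectrum of *class* $k$ may be used only in tiers $m\ge k$. SP $i$ holds $B_{ik}\ge0$ units of class $k$, and $\sum_iB_{i1}>0$. We write $\mathbf B=(B_{ik})$. For $M=2$, the holding $B_{i2}$ is the minimum small-cell bandwidth of [1].

### C. Users

Tier $m$ serves its own mass $K_m>0$ of users, each with utility $u(r)=r^{1-\alpha}/(1-\alpha)$, where $\alpha\in(0,1)$. Let $x_{im}$ be the rate that SP $i$ supplies in tier $m$. Put $X_m=\sum_ix_{im}$, and let $s_{im}=x_{im}/X_m$ be the SP's share. As in [1], [3], prices clear the market once bandwidth is allocated, so $p_m=(K_m/X_m)^\alpha$.

### D. SP Optimization and Equilibrium

The SPs simultaneously divide their holdings among the permitted tiers. SP $i$ maximizes its revenue $S_i=\sum_mp_mx_{im}$. This increases in each $x_{im}$, so no bandwidth is left idle. Social welfare is

$$\mathrm{SW}=\sum_mK_m\,u(X_m/K_m)=\frac1{1-\alpha}\sum_iS_i. \tag{1}$$

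A fall in welfare thus lowers both total revenue and total user surplus.

Define $\gamma(s)=1-\alpha s$ and $c(s)=1-(1+\alpha)s$, and abbreviate $\gamma_{im}=\gamma(s_{im})$ and $c_{im}=c(s_{im})$. Marginal revenue $g_{im}=\partial S_i/\partial x_{im}$ satisfies

$$g_{im}=p_m\gamma_{im},\qquad \frac{\partial g_{im}}{\partial x_{jm}}=-\frac{\alpha p_m}{X_m}\big(\mathbf 1_{i=j}+c_{im}\big). \tag{2}$$

**Proposition 1.**

1. *A Nash equilibrium exists. The equilibrium rates are unique and continuous in $\mathbf B$.*
2. *For $M=2$, the equilibria do not change if the fixed (tier 2) users may also join macro-cells, as in [1].*

(See Appendix A for proof.)

Let $\mathrm{SW}(\mathbf B)$ denote equilibrium welfare. We call $(M,N,\alpha)$ **safe** if, for all densities, user masses and holdings, $\mathbf B'\ge\mathbf B$ implies $\mathrm{SW}(\mathbf B')\ge\mathrm{SW}(\mathbf B)$.

## III. The Impact of Added Spectrum with Two Tiers

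### A. Monopoly Scenario

By (1), a monopolist maximizes welfare. Added spectrum enlarges its feasible set and cannot hurt. Any loss must come from competition.

### B. Competitive Scenario

Let $\alpha_2=0.8375\ldots$ be the largest root of $4\alpha^3-4\alpha+1$.

**Theorem 1.** *For every $N\ge2$, the triple $(2,N,\alpha)$ is safe if and only if $\alpha\le\alpha_2$. If $\alpha>\alpha_2$, then for any prescribed common small-cell density $\lambda>1$ there is a two-SP network in which giving one SP more small-cell-only spectrum lowers welfare.* (See Appendix D for proof.)

By (2), a rival's supply raises an SP's marginal revenue when that SP's share exceeds $1/(1+\alpha)$. A dominant SP therefore meets new small-cell capacity by adding capacity of its own. It takes the bandwidth from its macro-cells, where its market power makes that bandwidth worth less to it than to the users.

Measured in bandwidth, the loss can be almost total.

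**Proposition 2.** *Let $M=N=2$, and fix $K_1,K_2$, a common small-cell density $\lambda$, and $B,r>0$. Suppose SP 1 holds only $B$ unrestricted units and SP 2 receives only $r$ small-cell-only units. Let $B_{\rm eq}$ be the unrestricted bandwidth with which a monopolist would produce the same welfare. Then $B_{\rm eq}\to0$ as $\alpha\to1$.* (See Appendix E for proof.)

As an illustration, take $\alpha=0.95$, $K_2\lambda^{1/\alpha-1}=K_1$, $B=1$ and $r=0.1$. The macro-cell bandwidth $Y$ solves

$$\Big(\frac{1.1-Y}{Y}\Big)^{0.95}=1+\frac{1.9}{1.1-Y}.$$

It falls from $0.5$ before the release to about $0.248$, and $B_{\rm eq}\approx0.93$. Adding 10% to the spectrum has the same effect as withdrawing 7%. Because the utility is nearly logarithmic, this is a fall of about 0.4% in $\mathrm{SW}$.

## IV. The Impact of Additional Tiers

### A. Any Number of SPs

With more tiers, the loss is no longer confined to large $\alpha$.

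**Theorem 2.** *Let $N\ge2$.*

1. *If $\alpha+1/\alpha\ge N+1$, then $(M,N,\alpha)$ is safe for every $M$.*
2. *If $\alpha+1/\alpha<N+1$, there is a network with $N$ SPs and SP-specific densities, and a class $k$, such that every sufficiently small new band of class $k$ strictly lowers welfare, however it is divided among the SPs.*

(See Appendix F for proof.)

For two, three and four SPs, the thresholds are about $0.382$, $0.268$ and $0.209$.

The formula can be explained informally. When a dominant SP withdraws capacity from a tier, $N-1$ small rivals replace a fraction $(N-1)/N$ of it. Each may draw on a tier that it dominates, where social value is $1/(1-\alpha)$ times private value. The process then repeats in those tiers. Summing the geometric series, a withdrawal of private value 1 costs society $1/(1-N\alpha)$.

Now let one unit of rate, with price 1, enter a tier held by a near-monopolist. That SP adds $\alpha/(1-\alpha)$ units, which have private value $\alpha$. The net effect is

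$$\frac1{1-\alpha}-\frac{\alpha}{1-N\alpha},$$

which vanishes at $\alpha+1/\alpha=N+1$. Part 1 shows that no network becomes harmful earlier.

### B. Two SPs

Define

$$\kappa(\alpha)=\max_{0\le s\le1}\{-c(s)\gamma(s)\}=\begin{cases}\alpha(1-\alpha),&\alpha\le1/\sqrt2,\\[2pt] \dfrac1{4\alpha(1+\alpha)},&\alpha\ge1/\sqrt2.\end{cases}$$

Let $\Phi_m(\alpha)=1$ for $m\le0$, and

$$N(1-\alpha)\Phi_m=1+\sum_{k=1}^{N-1}\Phi_{m-k},\qquad m\ge1. \tag{3}$$

**Theorem 3.** *Let $N=2$ and $M\ge2$. The equation $\kappa(\alpha)\Phi_{M-1}(\alpha)=1$ has a unique solution $\alpha_M\in(0,1)$, and $(M,2,\alpha)$ is safe if and only if $\alpha\le\alpha_M$. For $\alpha>\alpha_M$, a loss can occur with any prescribed common densities.* (See Appendix G for proof.)

| Tiers $M$ | 2 | 3 | 4 | 5 | $\to\infty$ |
|---|---|---|---|---|---|
| $\alpha_M$ | $0.8375\ldots$ | $2-\sqrt2$ | $1/2$ | $\approx0.459$ | $(3-\sqrt5)/2$ |

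Thus the value $\alpha=0.5$, used in the spectrum restriction examples of [1], is safe for two SPs with up to four tiers, but not with five.

The safety proofs do not use the nesting of the classes. They apply whenever firms divide capacities among separate markets with demand elasticity $1/\alpha$, with an arbitrary nonnegative yield for each capacity in each market.

## V. Social Welfare Safeguards

A regulator cannot choose $\alpha$, but it can monitor shares and decide who receives a band.

**Theorem 4.** *Let $\alpha\in(0,1)$.*

1. *In any network, if $\mathbf B'\ge\mathbf B$ and all equilibrium shares are at most $1/(1+\alpha)$ along the segment from $\mathbf B$ to $\mathbf B'$, then $\mathrm{SW}(\mathbf B')\ge\mathrm{SW}(\mathbf B)$.*
2. *For every $\sigma>1/(1+\alpha)$ there is a network, for some $M$ and $N$, in which all shares are below $\sigma$ and arbitrarily small additions of spectrum lower welfare.*
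3. *If densities are common and $B_{ik}=\theta_iB_k$ with $\sum_i\theta_i=1$, the equilibrium maximizes welfare given the class totals $B_k$.*

(See Appendix H for proof.)

By Part 1, shares of at most one half in each tier suffice for every $\alpha$. Part 3 extends the proportional equilibrium of [3]. It shows that when densities are common and existing holdings are unrestricted, dividing each new band in proportion to those holdings is both harmless and optimal. By Theorem 2, no division rule is harmless in all networks once $\alpha+1/\alpha<N+1$.

## VI. Conclusions

Exclusively licensed spectrum can have negative social value when its use is restricted and SPs compete across tiers. We found the exact safe range of $\alpha$ for two tiers, for two SPs, and for $N$ SPs with an unlimited number of tiers.

We have not determined the threshold for fixed $M\ge3$ and $N\ge3$. It lies between the threshold of Theorem 2 and $\alpha_M$. Our extremal networks also have tiers of very different sizes, so they locate the boundary of the guarantee without indicating typical losses. Other open directions are to let users move among more than two tiers and to let densities respond to the new band.

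## Appendix A: Proof of Proposition 1

Call $b=(i,k)$ a *band*, with owner $i(b)=i$. Its yield in tier $m$ is $a_{bm}=\lambda_{im}$ if $m\ge k$, and $0$ otherwise. Let $y_{bm}$ be the amount of band $b$ placed in tier $m$. Part 1 and Appendix B use only three properties: yields are nonnegative, every band has a positive yield somewhere, and every tier can be served by a band of positive width.

*Part 1.* We follow Rosen's method [14], as [1] and [3] do. Revenues are continuous and concave in the SP's own allocation, and the strategy sets are compact and convex. Hence an equilibrium exists.

In equilibrium every $X_m$ is positive, because moving $\varepsilon$ into an empty tier gains order $\varepsilon^{1-\alpha}$ and loses $O(\varepsilon)$. Put $\mu_b=\max_ma_{bm}g_{i(b)m}>0$, and call $(b,m)$ *tight* if it attains this maximum. By concavity, a profile with all $X_m>0$ is an equilibrium exactly when $y$ is supported on tight pairs.

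For a share vector $s$, a vector $w\in\mathbb R^N$ and $W=\sum_iw_i$, we have $|s\cdot w|\le|w|$. Therefore

$$|w|^2+W\sum_ic(s_i)w_i=|w|^2+W^2-(1+\alpha)W\,(s\cdot w)\ge\tfrac{1-\alpha}2|w|^2. \tag{4}$$

By (2), the matrix $J=-\partial g/\partial x$ has a positive definite symmetric part. So $(g(x)-g(x'))\cdot(x-x')<0$ whenever $x\ne x'$. For two equilibria, adding the optimality conditions shows that this quantity is nonnegative. The rates are thus unique.

Revenues are jointly continuous in $\mathbf B$ and in the fractions of each band assigned to the tiers. Limits of equilibria are therefore equilibria, and uniqueness gives continuity.

*Part 2.* Let $\Omega=\{X_2/K_2\ge X_1/K_1\}$. Payoffs in the two games agree on $\Omega$. Outside $\Omega$ and on its boundary, the game of [1] has the single price $((K_1+K_2)/(X_1+X_2))^\alpha$. There, revenue increases with the SP's total rate, so it strictly increases as the SP moves bandwidth to small-cells.

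Suppose $X_1,X_2>0$ and $\lambda_{i2}g_{i2}\le g_{i1}$ for every $i$ with $s_{i1}>0$. Some such $i$ has $s_{i1}\ge s_{i2}$. Then $\lambda_{i2}p_2\le p_1$, so the profile lies in the interior of $\Omega$.

This applies to our equilibrium. A deviation that leaves $\Omega$ is worse than one that stops at its boundary, so our equilibrium is also an equilibrium of the game of [1].

Conversely, an equilibrium of that game lies in $\Omega$, and it has $X_1>0$ by the empty-tier argument. Moves toward small-cells stay in $\Omega$, so the inequalities above hold. The profile is then interior, and it satisfies our first-order conditions. ∎

## Appendix B: The Social Value of a Band

We use the standard adjoint method of sensitivity analysis. A *configuration* consists of a share vector for each tier, weights $R_m>0$, and, for each SP, a partition of the tiers into *blocks*. Consider the following square linear system in $v_m$, $\omega_{im}$ and $\varphi_{im}$, where $\varphi_{im}$ is constant on each block of SP $i$:

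$$v_m=1-\sum_jc_{jm}\omega_{jm}, \tag{5}$$

$$z_{im}:=\gamma_{im}\varphi_{im}=v_m-\omega_{im}, \tag{6}$$

$$\sum_{m\in C}R_m\gamma_{im}\omega_{im}=0\quad\text{for each block $C$ of each SP $i$}. \tag{7}$$

Lemma 2 will identify $\varphi$ as the ratio of the social to the private marginal value of a band.

We drop the index $m$ when working within one tier. Note that $-\alpha\le c_j\le1$, that at most one $c_j$ is negative, and that $1+\sum_jc_j=N-\alpha>0$. From (5) and (6),

$$\Big(1+\sum_jc_j\Big)v=1+\sum_jc_jz_j. \tag{8}$$

If $\omega_i\ge0$, then $z_i\le v$, and (8) gives

$$z_i+\sum_{j\ne i}c_j(z_i-z_j)\le1, \tag{9}$$

with equality when $\omega_i=0$.

**Lemma 1.** *For a fixed configuration, (5)–(7) has a unique solution for each $\alpha\in[0,1)$. It is continuous in $\alpha$, and $\varphi\equiv1$ at $\alpha=0$.*

*Proof.* In the homogeneous system, multiply (6) by $R_m\omega_{im}$ and sum over $i$ and $m$. By (7),

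$$0=\sum_mR_m\Big[\sum_i\omega_{im}^2+\Big(\sum_i\omega_{im}\Big)\Big(\sum_ic_{im}\omega_{im}\Big)\Big].$$

By (4), $\omega=0$, and then $v=\varphi=0$. So the system is nonsingular. At $\alpha=0$ it is solved by $\omega=0$ and $v=\varphi=1$. ∎

A set $E$ of tight pairs generates blocks as follows. Join two tiers whenever a single band of SP $i$ is paired with both in $E$, and take the connected components. Let $\varphi_b$ be the value of $\varphi$ on the block containing the tiers paired with $b$.

**Lemma 2.** *Let $\mathbf B^n\to\mathbf B$, and suppose the equilibria at all $\mathbf B^n$ have the same tight set $E$. Form the configuration from the blocks of $E$, the shares at $\mathbf B$, and the revenues $R_m=p_mX_m$ at $\mathbf B$. Then, with $\Delta\mathbf B=\mathbf B^n-\mathbf B$,*

$$\mathrm{SW}(\mathbf B^n)-\mathrm{SW}(\mathbf B)=\sum_b\mu_b\varphi_b\,\Delta B_b+o(|\Delta\mathbf B|). \tag{10}$$

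*Proof.* By continuity, the pairs in $E$ are tight at $\mathbf B$. A limit point $y$ of the allocations $y^n$ is an equilibrium at $\mathbf B$ supported on $E$. Hence $y^n-y$ is supported on $E$. It follows that if $h_{im}=\eta_{im}g_{im}$ with $\eta$ constant on blocks, then

$$h\cdot\Delta x=\sum_b\eta_b\mu_b\,\Delta B_b. \tag{11}$$

The vector $\Delta g$ has this form with $\eta=O(|\Delta x|)$, since $g^n_{i(b)m}/g_{i(b)m}=\mu_b^n/\mu_b$ on $E$. By (4), $-\Delta g\cdot\Delta x$ is at least a positive constant times $|\Delta x|^2$. Thus (11) gives $|\Delta x|=O(|\Delta\mathbf B|)$.

Set $w_{im}=X_m\omega_{im}/\alpha$ and $\pi_{im}=\varphi_{im}g_{im}$. Equations (2), (5) and (6) say that $p_m=\pi_{im}+(J^{\mathsf T}w)_{im}$. Equation (7) gives $w\cdot\Delta g=0$. Since $\partial\mathrm{SW}/\partial x_{im}=p_m$ and $J\Delta x=-\Delta g+o(|\Delta x|)$,

$$\Delta\mathrm{SW}=\pi\cdot\Delta x+w\cdot J\Delta x+o(|\Delta x|)=\pi\cdot\Delta x+o(|\Delta\mathbf B|).$$

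Now apply (11) to $\pi$. ∎

**Lemma 3.** *Suppose $\mathbf B'\ge\mathbf B$ and $\mathrm{SW}(\mathbf B')<\mathrm{SW}(\mathbf B)$. Then there are $\beta\in(0,\alpha)$ and a configuration, whose shares are the equilibrium shares at a point between $\mathbf B$ and $\mathbf B'$, such that the solution of (5)–(7) with $\beta$ in place of $\alpha$ has the following properties.*

*(a) All $\varphi_{im}\ge0$.*

*(b) Some tier $m_0$ has $\omega_{jm_0}\le0$ for all $j$, and some SP $d$ has $c_{dm_0}<0$, $\omega_{dm_0}<0$ and $\kappa(\beta)\varphi_{dm_0}\ge1$.*

*(c) In any tier where all $\omega_j\ge0$, all $\varphi_i\le1/(1-\beta)$.*

*Proof.* Welfare is continuous on the segment, so its lower right Dini derivative is negative at some point. Take a sequence attaining this derivative, and a subsequence with constant tight set. By Lemma 2, some $\varphi_b<0$.

Keep this configuration fixed and vary the parameter from $0$ to $\alpha$. By Lemma 1, $\min\varphi=0$ at some $\beta\in(0,\alpha)$. This proves (a). From here on, all quantities are evaluated at $\beta$.

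By (7), a block with $\varphi=0$ contains a tier $m_0$ where its owner has $\omega\le0$. In that tier $v\le0$ by (6), so every $\omega_j=v-z_j$ is nonpositive. By (8), $\sum_jc_jz_j\le-1$. Only one coefficient, say $c_d$, can be negative, so $-c_d\gamma_d\varphi_d\ge1$. In particular $z_d>0$, so $\omega_d<0$. This proves (b).

For (c), fix $i$. If $c_j\ge0$ for all $j\ne i$, then

$$z_i=1-(1+c_i)\omega_i-\sum_{j\ne i}c_j\omega_j\le1,$$

and $\gamma_i\ge1-\beta$ gives the claim. Otherwise $c_e<0$ for one $e\ne i$. Since $\omega_e\le v$, equation (5) gives $v\le1-c_ev$. Hence $\gamma_i(1+c_e)\varphi_i\le1$. Finally, $s_e\le1-s_i$ implies

$$\gamma_i(1+c_e)\ge(1-\beta s_i)\big(1-\beta+(1+\beta)s_i\big)=1-\beta+s_i\big(1+\beta^2-\beta(1+\beta)s_i\big)\ge1-\beta.\qquad∎$$

## Appendix C: Construction of Harmful Networks

**Lemma 4.** *Consider a configuration with positive shares whose blocks are intervals of tiers. There are a network, holdings $\mathbf B$ and numbers $\mu_{ik}>0$ such that, for $\Delta\mathbf B\ge0$,*

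$$\mathrm{SW}(\mathbf B+\Delta\mathbf B)-\mathrm{SW}(\mathbf B)=\sum_{i,k}\mu_{ik}\varphi_{ik}\,\Delta B_{ik}+o(|\Delta\mathbf B|).$$

*Proof.* Choose $\mu_{im}>0$ constant on each block of SP $i$ and strictly decreasing from one block to the next, with $\mu_{i1}=\gamma_{i1}$. Put $p_1=1$ and

$$\lambda_{im}=\frac{\mu_{im}}{p_m\gamma_{im}},\qquad X_m=\frac{R_m}{p_m},\qquad K_m=X_mp_m^{1/\alpha}, \tag{12}$$

where $p_m$ decreases fast enough that the densities increase with $m$. For each block $C$ of SP $i$, give that SP $\sum_{m\in C}s_{im}X_m/\lambda_{im}$ units of class $\min C$. All other holdings are zero.

At the rates $x_{im}=s_{im}X_m$ we have $\lambda_{im}g_{im}=\mu_{im}$. So band $(i,k)$ is tight exactly on the tiers $m\ge k$ of the block containing $k$, and these rates form the equilibrium.

For nearby holdings, continuity rules out new tight pairs. It also forces band $(i,\min C)$ to stay in use throughout $C$, because the other bands of SP $i$ that are tight there have vanishing width. The nearby tight sets therefore all generate the given blocks, and Lemma 2 applies. ∎

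*The chain.* Let $M,N\ge2$, $\ell,s\in(1/2,1)$ and $\delta>0$, and put $f=(1-\ell)/(N-1)$. Define a configuration as follows.

- The weights are $R_m=\delta^m$.
- In each tier $m<M$, SP $m\bmod N$ is the *leader* and has share $\ell$. Every other SP has share $f$.
- In tier $M$, the leader $d$ of tier $M-1$ has share $s$. The others divide the rest equally.
- Every SP starts a block in tier 1. In tiers $2,\dots,M-1$, only the leader starts a new block. In tier $M$, every SP except $d$ does.

Divide each equation (7) by the weight of the block's first tier and set $\delta=0$. The equation then says that $\omega=0$ in that first tier, and the system can be solved one tier at a time.

Let $\psi_m$ be the value of $\varphi$ for the leader of tier $m$, and put $\psi_m=1/\gamma(f)$ for $m\le0$. The other SPs in tier $m<M$ carry the values $\psi_{m-1},\dots,\psi_{m-N+1}$. Equality in (9) gives

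$$\gamma(\ell)\big(1+(N-1)c(f)\big)\psi_m=1+c(f)\gamma(f)\sum_{k=1}^{N-1}\psi_{m-k}. \tag{13}$$

Here $c(f)>0$ because $f<1/2$. In tier $M$, every $j\ne d$ has

$$z_{jM}=v_M=\frac{1+c(s)\gamma(s)\psi_{M-1}}{1+c(s)}.$$

The solution at $\delta=0$ is unique, so the rescaled system is nonsingular and its solution is continuous there. For small $\delta>0$ we conclude that

$$-c(s)\gamma(s)\psi_{M-1}>1\quad\Longrightarrow\quad\varphi_{jM}<0\ \text{ for all }j\ne d. \tag{14}$$

**Lemma 5.** *If $\kappa(\alpha)\Phi_{M-1}(\alpha)>1$, some chain has $\varphi_{jM}<0$ for all $j\ne d$. Hence in some network, adding class $M$ spectrum lowers welfare. For $N=2$, the densities may be any prescribed common ones.*

*Proof.* As $\ell\to1$, recursion (13) becomes (3). Choose $s<1$ nearly attaining $\kappa$, then $\ell\in(s,1)$ close to 1, and then $\delta$ small. Apply (14) and Lemma 4.

For $N=2$, exactly one block starts in each tier $m\ge2$. Let $\nu_m$ be its value of $\mu$. Let $\nu_1$ and $\nu_0$ be the values for the leader and the other SP in tier 1. With $\rho(t)=\gamma(t)/\gamma(1-t)$, choose

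$$\nu_0=\gamma(1-\ell),\qquad \nu_m=\rho(\ell)\nu_{m-1}\ \ (1\le m<M),\qquad\nu_M=\nu_{M-1}/\rho(s).$$

Since $\rho(\ell)<\rho(s)<1$, we have $\nu_m<\nu_{m-2}$ for $2\le m\le M$, as the proof of Lemma 4 requires. Moreover $\mu_{im}/\gamma_{im}$ does not depend on $i$. The prices in (12) can thus be chosen to give any common densities. ∎

## Appendix D: Proof of Theorem 1

For every $N$ we have $\Phi_1=1/(1-\alpha)$. The product $\kappa\Phi_1$ equals $\alpha$ for $\alpha\le1/\sqrt2$, and $1/(4\alpha(1-\alpha^2))$ otherwise. It increases strictly from $0$ to $\infty$ and equals 1 at $\alpha_2$.

For $\alpha>\alpha_2$, Lemma 5 gives the two-SP example. Further SPs can be added with no spectrum.

Conversely, suppose welfare falls, and apply Lemma 3. All $\omega$ are nonpositive in tier $m_0$, so by (7) all are nonnegative in the other tier. Since $\omega_{dm_0}<0$, equation (7) also shows that the block of $d$ contains both tiers. Properties (b) and (c) give $\kappa(\beta)/(1-\beta)\ge1$. Hence $\alpha>\beta\ge\alpha_2$. ∎

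## Appendix E: Proof of Proposition 2

SP 1 is the only macro-cell provider, and $s_{22}\ge r/(B+r)$. Its first-order condition gives

$$(1-\alpha)p_1\ge\lambda p_2(1-\alpha s_{12})\ge\frac{\lambda r}{B+r}\Big(\frac{K_2}{\lambda(B+r)}\Big)^\alpha .$$

Thus $p_1\to\infty$ and $X_1\to0$ as $\alpha\to1$.

Let $K=K_1+K_2$, and let $P_t$ be the power mean of order $t$ of the users' rates. Then $\mathrm{SW}=Ku(P_{1-\alpha})$. A monopolist with bandwidth $B_{\rm eq}$ can give every user rate $B_{\rm eq}/K$, so $B_{\rm eq}\le KP_{1-\alpha}$.

Power means increase with their order. For every fixed $t>0$, therefore,

$$\limsup_{\alpha\to1}P_{1-\alpha}\le\limsup_{\alpha\to1}P_t\le\Big(\frac{K_2}K\Big)^{1/t}\frac{\lambda(B+r)}{K_2}.$$

Letting $t\to0$ completes the proof. ∎

## Appendix F: Proof of Theorem 2

*Part 1.* Suppose welfare falls. Apply Lemma 3, and let $\bar\varphi=\max\varphi$. By (7), a block attaining this maximum contains a tier where its owner $i$ has $\omega_i\ge0$. In that tier,

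$$(1-\beta)\bar\varphi\le z_i\le\bar\varphi\qquad\text{and}\qquad0\le z_j\le\bar\varphi .$$

Thus $z_i-z_j\in[-\beta\bar\varphi,\bar\varphi]$. Since $c_j\in[-\beta,1]$, each product $c_j(z_i-z_j)$ is at least $-\beta\bar\varphi$. Inequality (9) and Lemma 3(b) give

$$(1-N\beta)\bar\varphi\le1\le\kappa(\beta)\bar\varphi .$$

The hypothesis forces $\alpha<1/2$, so $\kappa(\beta)=\beta(1-\beta)$. The last display then reads $\beta+1/\beta\le N+1$. This is impossible, because $\beta<\alpha$ implies $\beta+1/\beta>\alpha+1/\alpha\ge N+1$.

*Part 2.* By induction, $\Phi_m$ increases with $m\ge0$. By (3), its limit is either infinite or equal to $1/(1-N\alpha)>0$. The hypothesis gives $1-N\alpha<\alpha(1-\alpha)\le\kappa$. Hence $\kappa\Phi_{L-1}>1$ for some $L\ge2$.

Place the $L$-tier chain of Lemma 5 on tiers $1,\dots,L$, with exceptional SP $d$. Place a second copy in reverse order on tiers $2L+1,\dots,L+2$, relabeling the SPs so that its exceptional SP is not $d$.

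Insert tier $L+1$ with equal shares and weight $\eta$. For each $j\ne d$, attach it to the block $\{L\}$. For $d$, attach it to the block $\{L+2\}$. All blocks remain intervals.

At $\eta=0$ the two chains decouple, and (8) and (6) then determine $v$ and $\omega$ in tier $L+1$. So the system is nonsingular, and $\varphi_{i,L+1}<0$ for every $i$. These inequalities persist for small $\eta>0$. By Lemma 4, every sufficiently small nonzero addition of class $L+1$ spectrum lowers welfare. ∎

## Appendix G: Proof of Theorem 3

For $N=2$, recursion (3) is $\Phi_m=(1+\Phi_{m-1})/(2(1-\alpha))$. Thus $\kappa\Phi_{M-1}=\kappa\Phi_1\cdot(1+\Phi_{M-2})/2$. By Appendix D this increases strictly from $0$ to $\infty$, so $\alpha_M$ is well defined. Lemma 5 handles $\alpha>\alpha_M$.

Now suppose welfare falls. Apply Lemma 3 and evaluate everything at $\beta$. We first bound the growth of $\varphi$ across a tier in which $\omega_i>0>\omega_j$. If $c_j\le0$, then $z_i=1-(1+c_i)\omega_i-c_j\omega_j\le1$. If $0<c_j\le1$, then (9) gives $z_i\le(1+c_jz_j)/(1+c_j)$. In both cases

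$$\varphi_i\le\frac1{1-\beta}\max\Big\{1,\frac{1+\varphi_j}2\Big\}. \tag{15}$$

Next, form a graph whose nodes are the tiers and the blocks. Send flow $R_m\gamma_{im}\omega_{im}$ from tier $m$ to the block of SP $i$ containing it, reversing the edge if this amount is negative. By (7), flow is conserved at blocks. Since $\gamma_i=c_i+s_i$, equations (5) and (6) show that the net outflow of tier $m$ is

$$R_m\Big(1-\sum_is_{im}z_{im}\Big). \tag{16}$$

Decompose the flow into directed cycles and simple paths that start at nodes of positive net outflow. The block $D_1$ of SP $d$ containing $m_0$ sends positive flow to $m_0$, and $m_0$ has no outgoing edge. That edge therefore lies on a path

$$m_k\to D_k\to m_{k-1}\to\cdots\to m_1\to D_1\to m_0 .$$

The tiers on this path are distinct, so $k\le M-1$.

Consider tier $m_k$. Let $i$ own $D_k$, so that $\omega_i>0$, and let $j$ be the other SP. If $\omega_j\ge0$, Lemma 3(c) gives $\varphi_i\le\Phi_1$. Otherwise $z_i<z_j$, and positivity of (16) gives $z_i<1$. Again $\varphi_i\le\Phi_1$.

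Applying (15) at $m_{k-1},\dots,m_1$ yields $\varphi_{dm_0}\le\Phi_k\le\Phi_{M-1}$. By Lemma 3(b), $\kappa(\beta)\Phi_{M-1}(\beta)\ge1$. Hence $\alpha>\beta\ge\alpha_M$.

The tabulated values follow by substitution, and their limit follows from Appendix F. ∎

## Appendix H: Proof of Theorem 4

*Part 1.* If welfare fell, Lemma 3(b) would give a share above $1/(1+\beta)$. This exceeds $1/(1+\alpha)$, contrary to the hypothesis.

*Part 2.* In the chain, fix $\ell=s$ strictly between $1/(1+\alpha)$ and $\min\{\sigma,1\}$. As $N\to\infty$, both $c(f)$ and $\gamma(f)$ tend to 1, while $\gamma(\ell)<1$ is fixed. So for large $N$,

$$(N-1)c(f)\gamma(f)\ge\gamma(\ell)\big(1+(N-1)c(f)\big).$$

The sequence in (13) is increasing because $\psi_1=1/\gamma(\ell)>\psi_0$. The last display rules out a finite limit. Since $c(s)<0$, the hypothesis of (14) holds for large $M$. All shares are at most $\ell<\sigma$, and Lemma 4 gives the network.

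*Part 3.* Let $y^*$ maximize welfare given the totals $B_k$. It serves every tier, and it places class $k$ only in tiers that maximize $\lambda_mp_m$ over $m\ge k$. Let SP $i$ play $\theta_iy^*$. Then $g_{im}=(1-\alpha\theta_i)p_m$, so every pair in use is tight. This profile is an equilibrium, and the equilibrium rates are unique. ∎
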